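# Triggered String Extension Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

String extension classes, and the more general lattice classes, have learners which are at once incremental, globally consistent, locally conservative and set-driven. This paper determines exactly which language classes have such a learner. The characterization holds for arbitrary learners, for computable learners, and for learners with polynomial update time. It rests on a learner which coarsens its string extension function as data arrive. One consequence is that every class with a computable, consistent, strongly monotonic learner lies inside a computable lattice class. New examples include the substitutable context-free languages and inflectional systems with exceptions. The latter lie inside no lattice class.

## 1 Introduction

A learner of natural language should not need to store everything it has heard, and its conclusions should not depend on the order in which it heard it. Heinz (2010) shows how to meet both demands in Gold's (1967) paradigm. A function $f$ maps each string to a finite set, and the learner accumulates the union of these sets. His Theorems 4 and 5 show that this learner identifies the associated class $\mathcal L_f$ in the limit from positive data, and that besides being incremental it is globally consistent, locally conservative and set-driven. We call a learner with these four properties *tidy*.

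The strongest generalization known to us replaces unions by joins in a lattice (Kasprzik and Kötzing, 2010; Heinz et al., 2012). It adds the $k$-reversible and the pattern languages, among others. Heinz et al. characterize lattice classes by learners which are consistent, conservative, set-driven and strongly monotonic.

Other work obtains incrementality and set-drivenness one at a time. Lange and Zeugmann (1992) make strongly monotonic learners of indexed families incremental, and Lange and Zeugmann (1996) study set-driven learners of such families. Kinber and Stephan (1995) turn incremental learners into set-driven ones, which need not remain incremental. Having both properties at once is a stronger requirement, as §6.2 shows.

This paper replaces the hypothesis of Heinz's theorem by a necessary and sufficient one. A *rule* says that a finite set of strings, its trigger, licenses some further set of strings. A class has a tidy learner iff some system of rules *covers* it and is *faithful* to it (Theorem 4). Computable systems correspond to computable learners, and polynomial systems to learners with polynomial update time.

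The difficulty is that rules trigger one another. The consequences of a finite sample can be undecidable even when each rule is simple, yet a tidy learner must give what it has learned a canonical name. We show how to apply only part of each rule, so that canonical names are easy to compute and every target is still reached after finitely many examples.

This goes beyond the lattice theory in two ways. First, conservativeness and set-drivenness need not be assumed in order to place a class inside a computable lattice class (Theorem 5). This yields an efficient tidy learner for the substitutable context-free languages, although their own lattice of intersections is not computable (Theorem 6). Second, efficient tidy learners exist for classes outside every lattice class (Theorem 7).

§2 fixes terminology. §3 develops rules and the grammars derived from them, and §4 proves the characterization. §5 treats strongly monotonic learning. §6 gives nonmonotonic examples and shows that the characterization cannot be replaced by an arithmetical one. §7 concludes.

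## 2 Preliminaries

Let $\Sigma$ be a finite nonempty alphabet and $\lambda$ the empty string. A *text* for $L\subseteq\Sigma^*$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. The set of strings in a sequence $\sigma$ is $content(\sigma)$. A *sample* of a class $\mathcal L$ is a finite subset of some member of $\mathcal L$. An *indexed family* is a uniformly decidable sequence of languages. We write $D+w$ for $D\cup\{w\}$.

A *learner* $\phi$ maps every finite sequence over $\Sigma^*\cup\{\#\}$ to a grammar $G$, a finite object denoting a language $L(G)$. It is a learner *for* $\mathcal L$ if on each text for each $L\in\mathcal L$ its outputs converge to a single grammar denoting $L$. It is

- *incremental* if $\phi(\sigma x)=u(\phi(\sigma),x)$ for some update function $u$;
- *set-driven* if $\phi(\sigma)$ depends only on $content(\sigma)$;
- *globally consistent* if $content(\sigma)\subseteq L(\phi(\sigma))$;
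- *locally conservative* if $\phi(\sigma x)\ne\phi(\sigma)$ implies $x\notin L(\phi(\sigma))$;
- *strongly monotonic* if $L(\phi(\sigma))\subseteq L(\phi(\sigma x))$.

The first two conditions apply to all sequences. The others apply to initial segments of texts for members of $\mathcal L$. The consistency and conservativeness conditions are those of Heinz (2010), who takes the terms from Jain et al. (2007). A learner is *tidy* if it has the first four properties. An incremental learner is *efficient* if $u$ is computable in polynomial time.

Let $V$ be a join-semilattice with a least element, and let $g:\Sigma^*\to V$. For finite $D$ put $g(D)=\bigsqcup_{w\in D}g(w)$, and put $L(v)=\{w:g(w)\le v\}$. The languages $L(g(D))$ form a *lattice class*. (Meets are never used, and can be supplied by passing to the ideals of $V$.) The class is *computable*, or *efficient*, if the elements of $V$ are strings and $g$ and $\sqcup$ are computable, or computable in polynomial time.

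The least member of a lattice class containing $D$ is $L(g(D))$. The learner $\sigma\mapsto g(content(\sigma))$ is a tidy, strongly monotonic learner for the class (Heinz et al., 2012). String extension classes are the case where $V$ consists of finite sets under union.

## 3 Grammars and Languages

### 3.1 Rules

**Definition 1** A *system* is a sequence of *rules* $(T_i,R_i)_{i\in\mathbb N}$, where $T_i,R_i\subseteq\Sigma^*$ and the *trigger* $T_i$ is finite. The rules *active* in $X\subseteq\Sigma^*$ are
$$act(X)=\{i:T_i\subseteq X\}.$$
The set $X$ is *closed* if $R_i\subseteq X$ for all $i\in act(X)$. The least closed superset of $X$ is $\langle X\rangle$.

A system is *computable* if a list of $T_i$ is computable from $i$, and "$w\in R_i$" is decidable from $(i,w)$. It is *polynomial* if this decision moreover takes time $c(i)(|w|+1)^d$, for some computable function $c$ and constant $d$. There is no bound on the growth of $c$ or on the time needed to find $T_i$.

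**Definition 2** Let $\mathcal L$ be a class of languages. A system

1. *covers* $\mathcal L$ if each $L\in\mathcal L$ satisfies $T_i\subseteq L\subseteq R_i$ for some $i$;
2. is *faithful* to $\mathcal L$ if $\langle D\rangle=\langle L\rangle$ implies $D\subseteq L$, for every sample $D$ of $\mathcal L$ and every $L\in\mathcal L$;
3. is *sound* for $\mathcal L$ if every $L\in\mathcal L$ is closed.

Sound systems are faithful. A faithful system may lead from a language to strings outside it.

**Example 1** For a lattice class, the rules $(D,L(g(D)))$ with $D$ finite form a sound covering system. It is polynomial if the class is efficient.

**Lemma 1** Every polynomial system can be renumbered, with repetitions and added rules $(\emptyset,\emptyset)$, so that $T_n$ is listed in time polynomial in $n$, and "$w\in R_n$" is decided in time polynomial in $n+|w|$.

**Proof:** Let $n$ code the pair $(i,t)$ under Cantor's pairing, so $i,t\le n$. The new rule $n$ is the old rule $i$ if $T_i$ and $c(i)$ are computed within $t$ steps and $c(i)\le t$. Otherwise it is $(\emptyset,\emptyset)$. This test takes time polynomial in $n$. If it succeeds, membership takes a further $n(|w|+1)^d$ steps at most. Every old rule appears for large $t$. □

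The renumbering does not change the closed sets, and it preserves the properties in Definition 2. We always assume it has been applied to polynomial systems.

### 3.2 Blocks

Fix a system. The *signature* of a string $w$ is the bit string $s(w)=b_0\cdots b_{|w|-1}$, where $b_i=1$ iff $i$ is such that $w\in R_i$. Classifying objects by membership in the first few sets of an enumeration goes back at least to Friedberg's (1958) maximal set construction. Kleinberg et al. (2026) use a related device for memoryless language generation.

Grammars are finite sets with two kinds of elements, which are kept distinct. A *literal* is a string $w\in\Sigma^*$, and it stands for $[w]=\{w\}$. A *tag* is a bit string $\alpha$ ending in 1, and it stands for
$$[\alpha]=\{w:\alpha\text{ is a prefix of }s(w)\}.$$
For a grammar $G$, put $[G]=\bigcup_{\alpha\in G}[\alpha]$ and $\|G\|=\sum_{\alpha\in G}(|\alpha|+1)$.

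**Definition 3** Let $J\subseteq\mathbb N$. A *$J$-prefix* of a bit string is a prefix $b_0\cdots b_i$ with $b_i=1$ and $i\in J$.

1. $f_J(w)$ is the shortest $J$-prefix of $s(w)$, or the literal $w$ if there is none.
2. For a literal, $cut_J(w)=f_J(w)$. For a tag, $cut_J(\alpha)$ is the shortest $J$-prefix of $\alpha$, or $\alpha$ if there is none.

Each map $w\mapsto\{f_J(w)\}$ is a string extension function. Following Heinz (2010, §3), we consider the partition $\pi_J$ of $\Sigma^*$ into the blocks on which $f_J$ takes a given value.

**Lemma 2** Let $I\subseteq J\subseteq\mathbb N$.

1. $[f_J(w)]$ is the block of $\pi_J$ containing $w$.
2. $f_J(w)=cut_J(f_I(w))$ and $[f_I(w)]\subseteq[f_J(w)]$.
3. If $f_J(w)$ is a tag, then $[f_J(w)]\subseteq R_i$ for some $i\in J$.
4. $R_i$ meets at most $|\Sigma^{\le i}|+2^i$ blocks of $\pi_{\{i\}}$.

**Proof:** (1) A literal $w$ is the image of no string other than $w$. If $f_J(w)$ is a tag $\alpha$, then $\alpha$ is the shortest $J$-prefix of exactly those signatures which begin with $\alpha$.

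(2) This is immediate if $f_I(w)$ is a literal. Otherwise $f_I(w)$ is a $J$-prefix of $s(w)$, so it begins with the shortest one.

(3) Take $i$ to be the last position of the tag.

(4) A string in $R_i$ either has length at most $i$, or is mapped to one of the $2^i$ tags of length $i+1$. □

So the partition becomes coarser as more rules become active.

### 3.3 Canonical grammars

**Definition 4** A set $X$ is *saturated* if it is a union of blocks of $\pi_{act(X)}$.

**Lemma 3** Every $X$ has a least saturated superset $sat(X)$, and $sat(X)\subseteq\langle X\rangle$.

**Proof:** Closed sets are saturated by Lemma 2(1) and (3). So it suffices to show that the intersection $Y$ of a nonempty family of saturated sets is saturated. Let $w\in Y$ and let $Z$ be in the family. Since $act(Y)\subseteq act(Z)$, Lemma 2(2) gives $[f_{act(Y)}(w)]\subseteq[f_{act(Z)}(w)]\subseteq Z$. Hence $[f_{act(Y)}(w)]\subseteq Y$. □

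**Definition 5** The *canonical grammar* of a finite set $D$ is
$$\Gamma(D)=\{f_J(w):w\in D\},\qquad\text{where }J=act(sat(D)).$$

**Lemma 4** $[\Gamma(D)]=sat(D)$. Moreover, $\Gamma(D)=\Gamma(E)$ iff $sat(D)=sat(E)$.

**Proof:** Let $C=sat(D)$, $J=act(C)$ and $Y=[\Gamma(D)]$. Then $Y$ is the union of the blocks of $\pi_J$ which meet $D$, so $D\subseteq Y\subseteq C$. As $act(Y)\subseteq J$, the partition $\pi_{act(Y)}$ refines $\pi_J$. Thus $Y$ is saturated, and $Y=C$.

It follows that $\Gamma(D)$ is the image of $C$ under $f_{act(C)}$. So $\Gamma(D)$ and $C$ determine each other. □

Definition 5 refers to infinitely many rules. Nevertheless canonical grammars can be computed, and without access to the data they summarize. Given a grammar $H$, let $red(H)$ be the result of the following procedure.

> Put $J=act([H])$ and replace each $\alpha\in H$ by $cut_J(\alpha)$. Repeat until a round alters no element.

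**Theorem 1** For all finite $D,E\subseteq\Sigma^*$,
$$red(\Gamma(D)\cup E)=red(\Gamma(D)\cup\Gamma(E))=\Gamma(D\cup E).$$
On such inputs $H$ we have $\|red(H)\|\le\|H\|$. The procedure is effective for computable systems, and takes time polynomial in $\|H\|$ for polynomial systems.

**Proof:** Put $F=D\cup E$ and $C=sat(F)$. We claim that the procedure maintains two conditions:

(i) $F\subseteq[H]\subseteq C$;

(ii) each element of $H$ is $f_I(x)$ for some $x\in F$ and some $I\subseteq act([H])$.

Both hold initially, by Lemma 4 and because a literal $x$ is $f_\emptyset(x)$.

Consider a round with $J=act([H])$. By Lemma 2(2) it replaces $f_I(x)$ by $f_J(x)$, so $[H]$ can only grow and (ii) persists. Also $J\subseteq act(C)$ and $C$ is saturated, so $[f_J(x)]\subseteq C$. Thus (i) persists.

Let $m$ bound the lengths of the elements of the initial $H$, with $m\le\|H\|$. Cutting never lengthens an element, which gives the size bound. On elements of length at most $m$, the map $cut_J$ depends only on $J\cap\{0,\dots,m-1\}$. This set can only grow. If it is the same in two consecutive rounds, the second round alters nothing, by Lemma 2(2) with $I=J$. So there are at most $m+2$ rounds.

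In the last round every element of $H$ has the form $f_J(x)$ with $J=act([H])$. Hence $[H]$ is saturated, and $[H]=C$ by (i). By Lemma 2(1), $H$ is the image of $C$ under $f_J$. This image is $\Gamma(F)$.

Finally, a round needs only the triggers $T_i$ with $i<m$, the signatures of their members, and the signatures of the literals in $H$. The rest is comparison of strings and prefixes. All of this is effective for a computable system. For a polynomial system it takes time polynomial in $\|H\|$, by Lemma 1. □

## 4 Triggered String Extension Learning

Fix a class $\mathcal L$ and a system. The learner adds each observed string to its grammar and then reduces.

**Definition 6** The learner $\psi$ outputs $\emptyset$ on the empty sequence, and
$$\psi(\sigma\#)=\psi(\sigma),\qquad \psi(\sigma w)=red(\psi(\sigma)\cup\{w\}).$$
Its grammars are interpreted by
$$L(G)=\bigcup\{D: D\text{ is a sample of }\mathcal L\text{ and }\Gamma(D)=G\}.$$

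By Lemma 4, $L(G)\subseteq[G]$. The set $[G]$ consists of the strings the learner will ignore, while $L(G)$ consists of those it accepts.

Suppose the system is computable and the samples of $\mathcal L$ are recursively enumerable, as they are for any indexed family. Then $L(G)$ is recursively enumerable uniformly in $G$, so the grammars can be read as programs. For sound systems, §5.1 shows that the decidable interpretation $[G]$ can be used instead.

**Theorem 2** The learner $\psi$ is incremental, set-driven, globally consistent and locally conservative.

**Proof:** It is incremental by definition. Since $\Gamma(\emptyset)=\emptyset$, Theorem 1 and induction give $\psi(\sigma)=\Gamma(content(\sigma))$. So it is set-driven. Every sample $D$ satisfies $D\subseteq L(\Gamma(D))$, which is global consistency. If $w\in L(\Gamma(D))$, then $w\in sat(D)$. Hence $sat(D+w)=sat(D)$, and $\Gamma(D+w)=\Gamma(D)$ by Lemma 4. □

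Saturation does less than closure, since an active rule contributes only blocks in which some string has been observed. The next lemma shows that finitely many further observations make up for this.

**Lemma 5** If $T_i\subseteq L\subseteq R_i$, there is a finite $S\subseteq L$ such that $sat(D)=sat(L)$ whenever $S\subseteq D\subseteq L$.

**Proof:** Let $S$ consist of $T_i$ and one string of $L$ from each block of $\pi_{\{i\}}$ which meets $L$. It is finite by Lemma 2(4). Let $S\subseteq D\subseteq L$. Then $i\in act(sat(D))$, so $sat(D)$ is a union of blocks of $\pi_{\{i\}}$ by Lemma 2(2). It contains $S$, and therefore $L$. So $sat(L)\subseteq sat(D)$. The reverse inclusion follows from $D\subseteq L$. □

**Theorem 3** If the system covers $\mathcal L$ and is faithful to it, then $\psi$ is a learner for $\mathcal L$.

**Proof:** Let $L\in\mathcal L$, take $S$ from Lemma 5, and put $G=\Gamma(S)$. By Lemma 4, $\Gamma(D)=G$ for all finite $D$ with $S\subseteq D\subseteq L$. So $\psi$ converges to $G$ on every text for $L$. Taking $D=S+w$ for $w\in L$ shows $L\subseteq L(G)$.

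Conversely, let $D$ be any sample with $\Gamma(D)=G$. Then $sat(D)=sat(L)$. Lemma 3 gives $\langle sat(X)\rangle=\langle X\rangle$ for all $X$, so $\langle D\rangle=\langle L\rangle$. By faithfulness $D\subseteq L$. Hence $L(G)\subseteq L$. □

**Corollary 1** If the system is computable, so is $\psi$. If it is polynomial, then $\psi$ is efficient, and processes any finite sequence in time polynomial in its total length.

**Proof:** Apply Theorem 1. An update on $w$ increases the size of the grammar by at most $|w|+1$. □

The main theorem says that this construction reaches every class for which a tidy learner exists.

**Theorem 4** For any class $\mathcal L$, the following are equivalent.

(a) $\mathcal L$ has a tidy learner.

(b) $\mathcal L$ has an incremental, set-driven, globally consistent learner.

(c) Some system covers $\mathcal L$ and is faithful to it.

The equivalence also holds for computable learners and computable systems, and for efficient learners and polynomial systems.

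**Proof:** In all three versions, (c) implies (a) by Theorems 2 and 3 and Corollary 1, and (a) trivially implies (b).

Let $\phi$ be as in (b), with update function $u$. Write $\phi(D)$ for its output on sequences with content $D$. Incrementality gives, for finite $D,E,F$,
$$\phi(D)=\phi(E)\ \Longrightarrow\ \phi(D\cup F)=\phi(E\cup F).\tag{1}$$
For every finite $D$ take the rule $(D,R_D)$, where
$$R_D=\{w:\phi(D+w)=\phi(D)\}.$$
Membership in $R_D$ is decided by computing $\phi(D)$, which does not involve $w$, and making one update. So the system is computable if $\phi$ is, and polynomial if $\phi$ is efficient.

*Closure.* If $E\subseteq R_D$ is finite, then $\phi(D\cup E)=\phi(D)$, by (1) and induction on $|E|$. If also $w\in R_E$, two uses of (1) give
$$\phi(D+w)=\phi((D\cup E)+w)=\phi(D\cup E)=\phi(D).$$
So $R_D$ is closed. It contains $D$ and lies in every closed superset of $D$, so $\langle D\rangle=R_D$. Consequently, for finite $D$ and $E$,
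$$\langle D\rangle=\langle E\rangle\ \Longrightarrow\ \phi(D)=\phi(D\cup E)=\phi(E).\tag{2}$$

*Covering.* Fix a text for $L\in\mathcal L$. Let $T$ be the content of an initial segment by which $\phi$ has converged. Each $w\in L$ belongs to the content $E$ of some longer initial segment, and $\phi(E)=\phi(T)$. By (1), $\phi(T+w)=\phi(E+w)=\phi(E)=\phi(T)$. Thus $T\subseteq L\subseteq R_T$.

*Faithfulness.* These inclusions give $\langle L\rangle=\langle T\rangle$. If $D$ is a sample with $\langle D\rangle=\langle L\rangle$, then $\phi(D)=\phi(T)$ by (2). Since $D$ is the content of an initial segment of a text for some member of $\mathcal L$, consistency gives $D\subseteq L(\phi(T))=L$. □

By Example 1, string extension classes and lattice classes satisfy (c). The next two sections show what else does.

## 5 Monotonic examples

### 5.1 Strongly monotonic learners

Sound systems describe exactly the subclasses of lattice classes. This makes it possible to start from a learner which is slow, stores all its data and depends on their order.

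**Theorem 5** For any class $\mathcal L$, the following are equivalent.

(a) $\mathcal L$ is contained in a computable lattice class.

(b) $\mathcal L$ has a computable, strongly monotonic learner $\phi$ for which "$w\in L(\phi(\sigma))$" is decidable from $(\sigma,w)$.

(c) $\mathcal L$ has a computable, strongly monotonic learner which is consistent on all sequences.

(d) Some computable system covers $\mathcal L$ and is sound for it.

Moreover, the lattice class in (a) can be chosen efficient iff the system in (d) can be chosen polynomial. This holds iff some learner as in (b) admits a membership test in time $c(\sigma)(|w|+1)^d$, with $c$ computable and $d$ constant.

**Proof:** Assume (a). The lattice learner satisfies (b) and (c), since $w\in L(v)$ iff $g(w)\sqcup v=v$. In an efficient lattice class this test meets the stated time bound.

Next, any strongly monotonic learner $\phi$ for $\mathcal L$ satisfies
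$$content(\sigma)\subseteq K\in\mathcal L\ \Longrightarrow\ L(\phi(\sigma))\subseteq K,\tag{3}$$
because $\sigma$ extends to a text for $K$.

Assume (b), and take the rules $(content(\sigma),L(\phi(\sigma)))$ for all $\sigma$. They are sound by (3), and they cover $\mathcal L$ because $\phi$ learns it. The system is polynomial if the time bound holds.

Assume (c), and take the rules $(content(\sigma),R_\sigma)$ with $R_\sigma=\{w:\phi(\sigma w)=\phi(\sigma)\}$. This system is computable. Consistency gives $R_\sigma\subseteq L(\phi(\sigma))$, so it is sound by (3). By the locking sequence lemma (Blum and Blum, 1975), each $L\in\mathcal L$ has a sequence $\sigma$ over $L\cup\{\#\}$ with $\phi(\sigma\tau)=\phi(\sigma)$ for all $\tau$ over $L\cup\{\#\}$. Then $content(\sigma)\subseteq L\subseteq R_\sigma$.

Finally assume (d). Let $V$ be the set of canonical grammars, and put
$$G\sqcup G'=red(G\cup G'),\qquad g(w)=red(\{w\}).$$
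By Theorem 1, $\Gamma(D)\sqcup\Gamma(E)=\Gamma(D\cup E)$. So $V$ is a join-semilattice with least element $\emptyset$, and $g(D)=\Gamma(D)$. The operations are computable, in polynomial time if the system is polynomial.

By Lemma 4, $g(w)\le\Gamma(D)$ iff $w\in sat(D)=[\Gamma(D)]$. So the lattice class consists of the sets $sat(D)$ with $D$ finite. For $L\in\mathcal L$, soundness and Lemma 3 give $sat(L)=L$, and Lemma 5 gives a finite $S$ with $sat(S)=L$. □

### 5.2 Substitutable context-free languages

Nonempty strings $u,v$ *share a context* in $K$ if $lur,lvr\in K$ for some $l,r\in\Sigma^*$. Write $u\equiv_K v$ if $lur\in K\Leftrightarrow lvr\in K$ for all $l,r$. The language $K$ is *substitutable* if $u\equiv_Kv$ whenever $u,v$ share a context in $K$. Let $\mathcal{SUB}$ be the class of substitutable context-free languages.

Clark and Eyraud (2007) learn this class by rebuilding a grammar from the stored sample whenever a counterexample arrives. The final grammar of such a learner can depend on the order of the data (see Kuriyama, 2014, §4.2). Their grammar construction supplies the rules in part 1 below.

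**Theorem 6**

1. $\mathcal{SUB}$ is contained in an efficient lattice class, and so has an efficient tidy learner.
2. $\mathcal{SUB}$ is contained in no string extension class.
3. Over some alphabet there is a finite $D$ for which $\bigcap\{K\in\mathcal{SUB}:D\subseteq K\}$ is undecidable. Over that alphabet, neither $\mathcal{SUB}$ nor its closure under arbitrary intersections is a computable lattice class.

**Proof:** (1) For finite $D$, form a context-free grammar with a nonterminal $N_u$ for each nonempty factor $u$ of a string in $D$. Its productions are $N_{uv}\to N_uN_v$, $N_a\to a$ for letters $a$, and $N_u\to N_v$ whenever $u,v$ share a context in $D$. Let $R_D$ consist of $D$ and all strings derivable from some $N_w$ with $w\in D$. The rules $(D,R_D)$ form a polynomial system, since parsing takes cubic time.

Suppose $D\subseteq K\in\mathcal{SUB}$. By induction on derivations, $u\equiv_Kx$ whenever $N_u$ derives $x$. So $R_D\subseteq K$, and the system is sound.

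For covering, let $K\in\mathcal{SUB}$. If $K\subseteq\{\lambda\}$, take $D=K$. Otherwise take a grammar for $K\setminus\{\lambda\}$ in Chomsky normal form with no useless symbols. For each nonterminal $A$ choose a string $y_A$ which it derives, and a terminal context $(l_A,r_A)$ in which it occurs. Use the empty context for the start symbol. Let $D$ contain

- $l_Ay_Ar_A$ for each $A$;
- $l_Ay_By_Cr_A$ for each production $A\to BC$;
- $l_Aar_A$ for each production $A\to a$;
- $\lambda$, if $\lambda\in K$.

Then $D\subseteq K$. Under $A\mapsto N_{y_A}$, each production is simulated in two steps, so $K\subseteq R_D$. Theorem 5 now applies.

(2) In a string extension class, a member $L(G')$ contained in $L(G)$ equals $L(G\cap G')$. So each member contains only finitely many others. But $a^+$ contains all the languages $(a^n)^+$ with $n\ge1$, and these belong to $\mathcal{SUB}$.

(3) We use two published results.

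- There is a finitely presented group $P$ such that it is undecidable which words are trivial in every finite quotient of $P$ (Slobodskoi, 1981; Bridson and Wilton, 2015, Theorem 2.1).
- A finitely generated group with context-free word problem is virtually free (Muller and Schupp, 1983; Dunwoody, 1985). It is therefore residually finite.

Let $\Sigma$ consist of the generators of $P$, their inverses, and a letter $e$ for the identity. Write $\bar a$ for the letter inverse to $a$, with $\bar e=e$. Let $D$ contain $e$, the nonempty relators of $P$, and the strings $a\bar a$, $ea\bar a$ and $ae\bar a$ for all $a\in\Sigma$.

Suppose $D\subseteq K\in\mathcal{SUB}$. The nonempty members of $K$ share the empty context with $e$, so they form the $\equiv_K$-class of $e$. The context $(\lambda,\bar a)$ shows $ea\equiv_Ka\equiv_Kae$. Also $a\bar a\equiv_Ke$, and every nonempty relator is congruent to $e$. Hence $\Sigma^+/{\equiv_K}$ is a group, it is a quotient of $P$, and its word problem is $K\cup\{\lambda\}$. This group is residually finite by the second result. So $K$ contains every nonempty word which is trivial in all finite quotients of $P$.

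Conversely, the nonempty words trivial in a given finite quotient form a regular substitutable language containing $D$. Thus the intersection consists exactly of the nonempty words trivial in all finite quotients, and it is undecidable. In a computable lattice class, by contrast, the least member containing $D$ exists and is decidable. □

So the learner in part 1 could not have been obtained by conjecturing the intersection of all consistent languages. The auxiliary languages $sat(D)$ take the place of these intersections.

## 6 Other examples

### 6.1 Inflection with exceptions

A lattice learner never withdraws a string. A learner of inflection must do so when *went* displaces *goed*. Faithful systems allow this.

Let $\mathcal B$ be a class of languages of stems with a sound, covering, polynomial system $(T_i,R_i)$. For instance, $\mathcal B$ may be the Strictly $k$-Local languages or $\mathcal{SUB}$. Fix a suffix $z$ and a new symbol "$:$". A *pair* is a string $w{:}v$, and its *stem* is $w$. The pair $r(w)=w{:}wz$ is *regular*, and all other pairs are *irregular*. Let $\mathcal E(\mathcal B)$ consist of the languages
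$$\{w{:}h(w)\mid w\in B\},$$
where $B\in\mathcal B$ and $h:B\to\Sigma^*$ satisfies $h(w)=wz$ for all but finitely many $w$.

**Theorem 7** $\mathcal E(\mathcal B)$ has an efficient tidy learner. If $\mathcal B$ has an infinite member, then $\mathcal E(\mathcal B)$ is contained in no lattice class, computable or not.

**Proof:** Take the rule $(T,\,T\cup r(R_i))$ for each $i$ and each finite set $T$ of pairs whose stems include $T_i$. This system is polynomial.

Let $L\in\mathcal E(\mathcal B)$ have stem set $B$, and choose $i$ with $T_i\subseteq B\subseteq R_i$. Let $T$ consist of the pairs of $L$ which are irregular or have their stem in $T_i$. Then $T\subseteq L\subseteq T\cup r(R_i)$. So the system covers the class.

For faithfulness, note that $X\cup r(\Sigma^*)$ is closed for every $X$. Thus closure adds no irregular pair. Also $L\cup r(B)$ is closed, because the original system is sound for $\mathcal B$.

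Now let $D$ be a sample with $\langle D\rangle=\langle L\rangle$. Then $D$ and $L$ have the same irregular pairs, and each regular pair $r(w)\in D$ has $w\in B$. If $r(w)\notin L$, then $L$ has an irregular pair with stem $w$, and so does $D$. But no sample has two pairs with the same stem. Hence $D\subseteq L$, and Theorem 4 applies.

For the second claim, let $B\in\mathcal B$ be infinite, and suppose a lattice class contains $\mathcal E(\mathcal B)$. Then $r(B)=L(g(D))$ for some finite $D\subseteq r(B)$, and every member containing $D$ contains $r(B)$. Choose $w\in B$ with $r(w)\notin D$, and replace $r(w)$ in $r(B)$ by an irregular pair with stem $w$. The resulting member of $\mathcal E(\mathcal B)$ contains $D$ but not $r(B)$, a contradiction. □

### 6.2 Classes without tidy learners

Angluin's (1980) tell-tale condition quantifies only over finite sets and members of the class. For indexed families it is therefore arithmetical. Theorem 4 quantifies over whole systems, and the next result shows that no arithmetical condition could replace this one.

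**Theorem 8** It is $\Sigma^1_1$-complete to decide whether an indexed family has a tidy learner, not necessarily computable. Hardness holds for families of regular languages which have two computable, globally consistent, locally conservative learners, one incremental and the other set-driven.

**Proof:** A system can be coded by a set of integers. Membership in $\langle X\rangle$ is witnessed by a finite derivation, so covering and faithfulness are arithmetical in that code. By Theorem 4 the problem is in $\Sigma^1_1$.

We reduce from the $\Sigma^1_1$-complete problem of whether a primitive recursive tree $\mathcal T\subseteq\mathbb N^{<\omega}$ has an infinite branch (see Rogers, 1967, ch. 16). Call $s=(s_0,\dots,s_{m-1})$ *dead* if $m\ge2$ and no node $t\in\mathcal T$ of length $m$ has $t_i\le s_i$ for all $i<m$. This property is decidable.

Let $x_{i,n}=a^{i+1}b^n$ and $A_i=\{x_{i,n}:n\in\mathbb N\}$. Let $c_s$ be an effective code for $s$ beginning with $b$. The family consists of all $A_i$ and, for dead $s$ of length $m$ and $k\in\{1,2\}$, the finite languages
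$$K_s^k=\{c_s\}\cup\{x_{i,n}: i<m,\text{ and }n\le s_i\text{ or }n=s_i+k\}.$$

Suppose a faithful covering system exists. For each $i$ choose a rule $(T,R)$ with $T\subseteq A_i\subseteq R$, and let $q_i$ bound the numbers $n$ with $x_{i,n}\in T$. Suppose some $s=(q_0,\dots,q_{m-1})$ were dead. Then both $\langle K_s^1\rangle$ and $\langle K_s^2\rangle$ would contain $\{c_s\}\cup A_0\cup\dots\cup A_{m-1}$, so they would be equal. This contradicts faithfulness, since $K_s^2$ is a sample not contained in $K_s^1$. So the nodes of $\mathcal T$ bounded coordinatewise by $q$ form an infinite, finitely branching tree. König's lemma gives a branch.

Conversely, let $p$ be a branch. Take the rules $(\{x_{i,p_i+2}\},A_i)$ and $(K_s^k,K_s^k)$. They cover the family, and $\langle X\rangle$ is the union of $X$ with those $A_i$ for which $x_{i,p_i+2}\in X$. Each $A_i$ is closed, so faithfulness need only be checked at $K_s^k$.

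Let $D$ be a sample with $\langle D\rangle=\langle K_s^k\rangle$. Then $c_s\in D$, so $D$ lies in $K_s^1$ or in $K_s^2$. Since $s$ is dead, $p_i>s_i$ for some $i<m$. Then $x_{i,p_i+2}\notin D$, so closure adds no element of $A_i$ to $D$. Hence $x_{i,s_i+k}\in D$, which forces $D\subseteq K_s^k$.

It remains to give the two learners, which work for every $\mathcal T$. The set-driven learner conjectures $A_i$ if its data are nonempty and lie in $A_i$. Otherwise it conjectures exactly its data.

The incremental learner begins with the empty conjecture. It adopts $A_i$ if its first string lies in $A_i$. Every other string outside the current conjecture is added to the conjecture, in a finite list. When the list first contains both some $c_s$ and some $x_{j,s_j+k}$ with $k\in\{1,2\}$, the learner switches permanently to $K_s^k$. On a text for $K_s^k$ this must happen, because $s$ has at least two coordinates and at most one $A_i$ is ever ignored.

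Both learners identify the family, keep their data within their conjecture, and change it only on a string outside it. □

## 7 Conclusion and open questions

The four properties of string extension learners can be had together for exactly those classes which have a faithful covering system. One learner suffices for each such system, and its updates take polynomial time whenever the system is polynomial. To obtain a lattice learner it is enough to list generalizations which are safe and which cover the class. No canonical forms or least languages need to be found.

Heinz (2010, note 7) doubts that string extension learning applies to morphology and syntax, because conclusions there seem to rest on several data points together. Theorems 6 and 7 bear this out for a fixed string extension function. They also show that the four properties survive once sets of data points may trigger a change of function.

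The polynomial bounds here concern computation, and not the amount of data. The sample in Lemma 5 has up to $|T_i|+|\Sigma^{\le i}|+2^i$ strings, where $i$ is the position of the rule. Allowing only long strings to consult late rules is a form of postponement in the sense of Pitt (1989). Case and Kötzing (2009) show that consistency, conservativeness and prudence do not exclude postponement. The present construction shows that it is also compatible with the joint demands of incrementality and set-drivenness.

Two questions remain. Does $\mathcal{SUB}$ have an efficient tidy learner which retains the small characteristic samples of Clark and Eyraud's algorithm? And which classes outside the lattice classes have efficient tidy learners whose conjectures also admit a polynomial-time membership test?
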